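# Spectral Convergence of Kernel Embeddings for High-Dimensional Noisy Data: A Relative-Error Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Ma proved that a kernel matrix built from high-dimensional noisy data with a percentile bandwidth is spectrally close to its noiseless counterpart and to a population integral operator. We give a short proof of their main theorem, for the Gaussian kernel and for their general class of kernels. A single random number, the largest relative distortion of a squared distance, controls both the bandwidth and all entries of the kernel matrix. The clean bandwidth is bounded below by one averaging argument that works in every signal dimension. The proof needs neither independent coordinates nor tail conditions on the signal, and it sharpens the eigenvector and eigenfunction rates.

## 1. Introduction

Eigenvectors of kernel matrices are widely used to display nonlinear structure in data. In practice the data are noisy, their dimension is large, and the bandwidth is chosen from the sample itself. Ding and Ma [3] gave a theory that accounts for all three features. They work with the model

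$$
\mathbf y_i=\mathbf x_i+\mathbf z_i\in\mathbb R^p,\qquad 1\le i\le n,\qquad p\asymp n^\eta,\quad 0<\eta<\infty, \tag{1}
$$

where the $\mathbf x_i$ are signals and the $\mathbf z_i$ are noise. Their main theorem states that the noisy and clean kernel matrices have nearly the same eigenvalues and eigenvectors once the total signal variance dominates the total noise variance. The purpose of this paper is to prove that theorem simply.

### 1.1. Some Related Works

For clean data and a deterministic bandwidth, a kernel matrix can be compared with its integral operator through covariance operators in feature space [11, 13, 16]. We use this standard device and include its short proof. For noisy data, El Karoui [6] compared the noisy and clean matrices entry by entry. Ding and Wu [5] studied the role of the signal-to-noise ratio and of percentile bandwidths.

The closest work is [3] itself, whose results we number as in its arXiv version. Two of our steps have counterparts there: a comparison of order statistics, in additive form, and the passage from entrywise bounds to operator norm bounds.

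Later papers treat other statistics or other models. Cross-kernel matrices between two data sets are analyzed in [4], again with contour integrals. Hu, Ding and Kang [7] add a denoising projection and establish uniform recovery of pairwise distances, for a compact manifold of fixed dimension. Lin, Pan, Zhang and Zhou [8] obtain row-wise eigenvector bounds for mixture models with quantile bandwidths. We know of no earlier simplification of the theorem of [3] in its full generality.

### 1.2. Overview of Main Results and Contributions

Theorem 1 below contains the main theorem of Ding and Ma [3, Theorem 2]. Theorem 3 contains every assertion of its extension to general kernels and population operators [3, Theorem 4]. No result of [3] is used.

- One argument covers all kernels and all signal dimensions. It uses no auxiliary kernel matrices, Hadamard products or resolvents.
- The eigenvector error $\psi_n/\mathsf r_i^2$ of [3] improves to $\psi_n^2/\mathsf r_i^2$, under a weaker eigengap condition.
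- The dependence between the bandwidth and the sample is handled by conditioning on two points.

One further rate, displayed in [3, Theorem 3(1)], omits a term of $\psi_n$. We recover it for $\eta\ge1/2$ and show that it is false in general for $\eta<1/2$.

### 1.3. Organization and Notation

Section 2 defines the embedding and Section 3 states the results. Appendix A collects the tools, Appendix B contains the proofs, and Appendix C gives two examples on which the proofs do not depend.

An event holds *with high probability* if, for each $D>0$, its probability is at least $1-n^{-D}$ for large $n$. We write $X\prec Y$, or $X=\mathrm O_\prec(Y)$, if $|X|\le n^\upsilon Y$ with high probability for each $\upsilon>0$. When such a bound is asserted under a random condition, $X$ is multiplied by the indicator of that condition. The symbol $\|\cdot\|$ denotes the Hilbert norm of a vector or the operator norm of an operator. The positive constants $c,C$ do not depend on $n$.

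## 2. Kernel-Spectral Embedding with a Percentile Bandwidth

Fix $\omega\in(0,1)$ and a kernel function $f$. Put

$$
d_{ij}=\|\mathbf y_i-\mathbf y_j\|^2,\qquad d^*_{ij}=\|\mathbf x_i-\mathbf x_j\|^2,\qquad g(t)=f(\sqrt t).
$$

The bandwidth $h_n$ is the $\omega$-percentile of $\{d_{ij}\}_{1\le i<j\le n}$, that is, the $\lceil\omega\binom n2\rceil$-th smallest of these numbers. The clean bandwidth $\mathsf h$ is the same percentile of the $d^*_{ij}$. The two kernel matrices are

$$
\mathbf K_n=\big(g(d_{ij}/h_n)\big)_{1\le i,j\le n},\qquad \mathbf K_n^*=\big(g(d^*_{ij}/\mathsf h)\big)_{1\le i,j\le n}.
$$

(If a percentile vanishes, any positive number may replace it in the kernel.) Let $(\lambda_i,\mathbf u_i)$ and $(\mu_i,\mathbf v_i)$ be the eigenvalues and orthonormal eigenvectors of $n^{-1}\mathbf K_n$ and $n^{-1}\mathbf K_n^*$. The embedding consists of selected vectors $\lambda_i\mathbf u_i$. Eigenvalues are always listed in nonincreasing order and padded with zeros.

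Let $\mathsf P$ be the law of $\mathbf x_1$. The population operator on $L^2(\mathsf P)$ is

$$
\mathcal K\phi(\mathbf y)=\int g\big(\|\mathbf y-\mathbf x\|^2/\mathsf h\big)\phi(\mathbf x)\,\mathsf P(\mathrm d\mathbf x).
$$

It has eigenvalues $\gamma_i$, orthonormal eigenfunctions $\phi_i$ and eigengaps $\mathsf r_i=\min\{\gamma_{i-1}-\gamma_i,\gamma_i-\gamma_{i+1}\}$, where $\gamma_0=\infty$. These objects are random through $\mathsf h$. For positive eigenvalues, the population and empirical eigenfunctions are defined on all of $\mathbb R^p$ by

$$
\phi_i(\mathbf y)=\gamma_i^{-1}\mathcal K\phi_i(\mathbf y),\qquad 
\widehat\phi_i(\mathbf y)=\frac1{\lambda_i\sqrt n}\sum_{j=1}^n g\big(\|\mathbf y-\mathbf y_j\|^2/h_n\big)u_{ij}.
$$

These are the objects of [3], up to a rotation of coordinates that changes no distance.

## 3. Theoretical Properties

### 3.1. Model Assumptions

Let $\theta_1,\dots,\theta_r$ be the nonzero eigenvalues of $\operatorname{Cov}(\mathbf x_1)$, and let $x_{ik}$ be the coordinate of $\mathbf x_i$ along the $k$-th principal axis. The law $\mathsf P$, its rank $r$ and the noise level $\sigma$ may all depend on $n$. Set

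$$
\Theta=\sum_{k=1}^r\theta_k,\qquad \psi_n=\frac{\sigma}{\sqrt\Theta}+\frac{p\sigma^2}{\Theta}.
$$

**Assumption 1.** Model (1) holds with i.i.d. signals and $p\sigma^2=\mathrm o(\Theta)$. There are constants $c_0,C_0>0$ such that:

(i) the noise is independent of the signals, and $\mathbb E\exp(\mathbf a^\top\mathbf z_i)\le\exp(C_0\sigma^2\|\mathbf a\|^2)$ for all $\mathbf a\in\mathbb R^p$ and all $i$;

(ii) $\mathbb P\big((x_{1k}-x_{2k})^2\le 2c_0\theta_k\big)\le\omega/4$ for all $k\le r$.

This is weaker than the setting of [3]. Condition (i) says that the noise is sub-Gaussian at scale $\sigma$. Condition (ii) follows from the density hypothesis of [3] in the form spelled out in Section B.3 of that paper, where the densities of the $x_{1k}/\sqrt{\theta_k}$ are bounded. Indeed, if they are at most $M_0$, the probability in (ii) is at most $2M_0\sqrt{2c_0}$, and $c_0$ can be taken small. The wording of [3, Assumption 2] mentions only continuity and a lower bound, but Section C.1 shows that these alone do not suffice.

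### 3.2. Convergence to the Noiseless Kernel Matrix

**Theorem 1.** *Let Assumption 1 hold and let $f(x)=e^{-x^2}$.*

1. *(Eigenvalues)* $\ \max_{i\le n}|\lambda_i-\mu_i|\le\|n^{-1}\mathbf K_n-n^{-1}\mathbf K_n^*\|\prec\psi_n$.
2. *(Eigenvectors) For every $i\le n$ with $\mathsf r_i\ge 8n^{-1/2}\log n$,*
$$
\big|\langle\mathbf u_i,\mathbf v_i\rangle^2-1\big|\prec\psi_n^2/\mathsf r_i^2 .
$$

The eigengap conditions in [3] require $n^{-1/2}=\mathrm o(\mathsf r_i^2)$, which implies ours. Since $\psi_n\to0$, Theorem 1 contains [3, Theorem 2]. The proof also yields the following form of [3, Proposition 1].

**Proposition 1.** *Under Assumption 1, $c_0\Theta\le\mathsf h\le4\Theta/(1-\omega)$ with high probability, and $|h_n/\mathsf h-1|\prec\psi_n$.*

### 3.3. Convergence to the Population Integral Operator

**Theorem 2.** *Let Assumption 1 hold, let $f(x)=e^{-x^2}$, and fix $\delta>0$.*

1. *(Eigenvalues)* $\ \max_{i\le n}|\lambda_i-\gamma_i|\prec\psi_n+n^{-1/2}$.
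2. *(Eigenfunctions) For every $i\le n$ with $\gamma_i\ge\delta$ and $\mathsf r_i>0$, the sign of $\phi_i$ can be chosen so that, for each deterministic $\mathbf y\in\mathbb R^p$,*
$$
\big|\sqrt{\lambda_i}\,\widehat\phi_i(\mathbf y)-\sqrt{\gamma_i}\,\phi_i(\mathbf y)\big|\prec\frac{\psi_n+n^{-1/2}}{\mathsf r_i}.
$$

Here $\sqrt{\lambda_i}\widehat\phi_i$ is read as $0$ if $\lambda_i=0$. Part 2 improves on the rate $\psi_n+\mathsf r_i^{-1}(\psi_n^{1/2}+n^{-1/2})$ of [3, Theorem 3(2)].

Since $2\sigma/\sqrt\Theta\le p^{-1}+p\sigma^2/\Theta$, Part 1 gives the rate $n^{-1/2}+p\sigma^2/\Theta$ of [3, Theorem 3(1)] whenever $\eta\ge1/2$. For smaller $\eta$ the term $\sigma/\sqrt\Theta$ cannot be dropped; see Section C.2.

### 3.4. Extension to General Kernels

The following is the kernel class of [3, Assumption 3].

**Assumption 2.** The function $f:[0,\infty)\to[0,\infty)$ is bounded, and $f(\|\mathbf x-\mathbf y\|)$ is a positive semidefinite kernel on $\mathbb R^p$. For a constant $L$ and all $x,y\ge0$,

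$$
|f(x)-f(y)|\le L\big(x^{\nu(x)}+y^{\nu(y)}\big)|x-y|^{\tau(x,y)},
$$

where $0<\tau\le1$, $\nu\ge0$ on $[0,1]$, and $\nu\le0$ on $(1,\infty)$.

Put $\nu_0=\inf_{[0,1]}\nu$, $\tau_0=\inf\tau$ and $\xi=(\tau_0+\min\{\nu_0,\tau_0\})/2$. Positive semidefiniteness gives $f\le f(0)$, and we normalize $f(0)=1$. We also take $\tau_0>0$. Otherwise $\xi=0$, and the bounds of [3] hold trivially because the quantities being compared are at most one in absolute value.

**Theorem 3.** *Under Assumptions 1 and 2, all conclusions of Theorems 1 and 2 hold with $\psi_n^\xi$ in place of $\psi_n$.*

Each of these bounds is at least as strong as the corresponding one in [3, Theorem 4], for every $\eta>0$.

### 3.5. Proof Strategy and Simplifications

We measure the error in $d_{ij}$ relative to $\mathsf h+d^*_{ij}$. If this relative error is at most $\varepsilon$, the noisy distances lie between two affine functions of the clean ones, and so the same holds for the percentiles. The kernels satisfy a matching relative estimate,

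$$
|g(s)-g(t)|\le C\Big(\frac{|s-t|}{1+t}\Big)^{\xi},\qquad s,t\ge0. \tag{2}
$$

Hence every kernel entry moves by $\mathrm O(\varepsilon^\xi)$, however far apart the two points are. This handles the noise and the change of bandwidth together, and makes a bound on the size of the signals unnecessary. In [3], the Gaussian case instead passes through a Hadamard factorization and two intermediate matrices, and general kernels receive a second proof.

The lower bound on $\mathsf h$ is obtained in [3] by counting near neighbors of each point, with separate cases according to the sizes of $r$ and $\Theta/\theta_1$, using Bernstein's and Chernoff's inequalities. We observe that two points can be close only if they are close along axes carrying half of the variance. Markov's inequality bounds the probability of this under arbitrary dependence. The averaging idea is classical, and also underlies the rule that twice the median of dependent p-values is a p-value (see [14]).

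The operator $\mathcal K$ depends on the sample through $\mathsf h$, and [3] refers at this point to sample splitting without giving details. We use the fact that $\mathsf h$ is the squared distance between two sample points, and take a union bound over the pair. This is the sample compression idea of Littlestone and Warmuth [9].

Finally, the eigenvectors and the eigenfunctions each need one residual estimate, in the manner of Davis and Kahan [2, 15]. These replace the contour integrals and the termwise expansion of eigenfunctions in [3].

## Appendix A. Preliminary Results

### A.1. Classical Tools

We use four textbook results. The last is needed only for Theorem 3.

- **McDiarmid's inequality** [10]. Let $Z$ be a function of at most $n$ independent variables that changes by at most $b$ when one variable is changed. Then $\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp(-2t^2/(nb^2))$.
- **Weyl's inequality.** The $i$-th eigenvalues of two compact positive semidefinite operators $A,B$ on a Hilbert space differ by at most $\|A-B\|$.
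- **Feature maps** [1]. A continuous positive semidefinite kernel on $\mathbb R^p$ equals $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$ for a continuous map $\Phi$ into a separable Hilbert space $\mathcal H$.
- **Bochner's theorem.** A continuous positive semidefinite function on $\mathbb R^3$ with value $1$ at the origin is the characteristic function of a random vector.

### A.2. Covariance Operators at the Random Bandwidth

Let $\Phi$ be a feature map of $f(\|\mathbf x-\mathbf y\|)$ and put $\Phi_h(\mathbf x)=\Phi(\mathbf x/\sqrt h)$, a unit vector. Define $S:\mathbb R^n\to\mathcal H$ and $J:L^2(\mathsf P)\to\mathcal H$ by

$$
S\mathbf a=\frac1{\sqrt n}\sum_{j=1}^n a_j\Phi_{\mathsf h}(\mathbf x_j),\qquad J\phi=\int\phi(\mathbf x)\Phi_{\mathsf h}(\mathbf x)\,\mathsf P(\mathrm d\mathbf x).
$$

Both have Hilbert–Schmidt norm one, and $S^*S=n^{-1}\mathbf K_n^*$ and $J^*J=\mathcal K$. Therefore $T_n=SS^*$ and $T=JJ^*$ have eigenvalues $(\mu_i)$ and $(\gamma_i)$, respectively.

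**Lemma 4.** *With high probability, if $\mathsf h>0$ then*
$$
\sup_i|\mu_i-\gamma_i|\le\|T_n-T\|\le2n^{-1/2}\log n .
$$

*Proof.* The first inequality is Weyl's. For deterministic $h>0$, let $Z_j(h)$ be $\Phi_h(\mathbf x_j)\otimes\Phi_h(\mathbf x_j)$ minus its mean. Then $T_n-T=n^{-1}\sum_jZ_j(\mathsf h)$.

Fix $k<l$, condition on $\mathbf x_k\ne\mathbf x_l$, and consider

$$
R_{kl}=\Big\|\sum_{j\ne k,l}Z_j(d^*_{kl})\Big\|_{\mathrm{HS}} .
$$

The summands are now independent and centered, with second moment at most one, so $\mathbb ER_{kl}\le\sqrt n$. Changing one point changes $R_{kl}$ by at most $2$. By McDiarmid's inequality and a union bound, with probability at least $1-n^2e^{-(\log n)^2/2}$ we have $R_{kl}\le\sqrt n(1+\log n)$ for all pairs with $d^*_{kl}>0$.

One of these pairs has $d^*_{kl}=\mathsf h$, and its two omitted summands have norm at most $2$ each. Thus $n\|T_n-T\|\le\sqrt n(1+\log n)+4$. ∎

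## Appendix B. Proofs of the Main Results

### B.1. The Bandwidth: Proof of Proposition 1

**Size of the clean bandwidth.** Let

$$
W=\sum_{k=1}^r\theta_k\mathbf 1\{(x_{1k}-x_{2k})^2\le2c_0\theta_k\}.
$$

Then $d^*_{12}\ge2c_0(\Theta-W)$, and $\mathbb EW\le\omega\Theta/4$ by Assumption 1(ii). Also $\mathbb Ed^*_{12}=2\Theta$. With $C_1=4/(1-\omega)$, Markov's inequality gives

$$
\mathbb P(d^*_{12}\le c_0\Theta)\le\mathbb P(W\ge\Theta/2)\le\frac\omega2,\qquad \mathbb P(d^*_{12}\le C_1\Theta)\ge\frac{1+\omega}2 .
$$

For fixed $t$, the fraction of pairs with $d^*_{ij}\le t$ changes by at most $2/n$ when one point is changed. By McDiarmid's inequality, with high probability this fraction is below $\omega$ at $t=c_0\Theta$ and above $\omega$ at $t=C_1\Theta$. Hence $c_0\Theta\le\mathsf h\le C_1\Theta$.

**Distortion of distances.** To cover Theorem 2 at the same time, adjoin a deterministic point $\mathbf x_0=\mathbf y_0=\mathbf y$ with $\mathbf z_0=0$. Define

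$$
\varepsilon=\max_{0\le i,j\le n}\frac{|d_{ij}-d^*_{ij}|}{\mathsf h+d^*_{ij}} .
$$

Condition on the signals. For a unit vector $\mathbf a$, Assumption 1(i) gives $\mathbb P(|\mathbf a^\top\mathbf z_k|>\sigma\log n)\le2e^{-(\log n)^2/(4C_0)}$. Take a union bound over $k$, over the $p$ coordinate vectors, and over the directions of the nonzero $\mathbf x_i-\mathbf x_j$. Writing $M=2\sigma\log n$, we obtain with high probability, for all $i,j$,

$$
|d_{ij}-d^*_{ij}|\le2\big|(\mathbf x_i-\mathbf x_j)^\top(\mathbf z_i-\mathbf z_j)\big|+\|\mathbf z_i-\mathbf z_j\|^2\le2M\sqrt{d^*_{ij}}+pM^2 . \tag{3}
$$

Since $2\sqrt{\mathsf h\,d^*_{ij}}\le\mathsf h+d^*_{ij}$ and $\mathsf h\ge c_0\Theta$, with high probability

$$
\varepsilon\le\frac M{\sqrt{\mathsf h}}+\frac{pM^2}{\mathsf h}\le C\psi_n\log^2n . \tag{4}
$$

**Distortion of the bandwidth.** By the definition of $\varepsilon$,

$$
(1-\varepsilon)d^*_{ij}-\varepsilon\mathsf h\le d_{ij}\le(1+\varepsilon)d^*_{ij}+\varepsilon\mathsf h .
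$$

Order statistics preserve inequalities and commute with increasing maps. Therefore

$$
(1-2\varepsilon)\mathsf h\le h_n\le(1+2\varepsilon)\mathsf h, \tag{5}
$$

the lower bound being trivial when $\varepsilon\ge1/2$. Together with (4), this proves the proposition. ∎

### B.2. The Noiseless Kernel Matrix: Proof of Theorem 1

The function $g(t)=e^{-t}$ satisfies (2) with $\xi=1$. To see this, let $q=|s-t|/(1+t)$. If $q>1/4$, then $|g(s)-g(t)|\le1\le4q$. Otherwise $\min\{s,t\}\ge(3t-1)/4$, so $|g(s)-g(t)|\le q(1+t)e^{-(3t-1)/4}\le Cq$.

From here to the end of Section B.3 we use only (2), positive semidefiniteness and $0\le g\le g(0)=1$. We keep the exponent $\xi$ general, and write $\mathbf A=n^{-1}\mathbf K_n$ and $\mathbf B=n^{-1}\mathbf K_n^*$.

**Eigenvalues.** Let $s=d_{ij}/h_n$ and $t=d^*_{ij}/\mathsf h$. If $\varepsilon\le1/4$, then (5) gives $h_n\ge\mathsf h/2$ and

$$
|s-t|\le\frac{|d_{ij}-d^*_{ij}|+t\,|\mathsf h-h_n|}{h_n}\le6\varepsilon(1+t).
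$$

By (2) and (4),

$$
\rho:=\max_{0\le i,j\le n}\big|g(d_{ij}/h_n)-g(d^*_{ij}/\mathsf h)\big|\le C\varepsilon^\xi\prec\psi_n^\xi . \tag{6}
$$

The bound $\rho\le C\varepsilon^\xi$ also holds when $\varepsilon>1/4$, because $\rho\le1$. The entries of $\mathbf A-\mathbf B$ are at most $\rho/n$ in absolute value, so $\|\mathbf A-\mathbf B\|\le\rho$. Weyl's inequality completes Part 1.

**Eigenvectors.** By Lemma 4 and the eigengap condition, with high probability $|\mu_j-\mu_i|\ge\mathsf r_i/2$ for all $j\ne i$. The vector

$$
(\mathbf B-\mu_i)\mathbf u_i=(\mathbf B-\mathbf A)\mathbf u_i+(\lambda_i-\mu_i)\mathbf u_i
$$

has norm at most $2\rho$. Expanding it in the basis $(\mathbf v_j)$ gives

$$
\frac{\mathsf r_i^2}4\big(1-\langle\mathbf u_i,\mathbf v_i\rangle^2\big)\le\sum_{j\ne i}(\mu_j-\mu_i)^2\langle\mathbf u_i,\mathbf v_j\rangle^2\le4\rho^2 .
$$

Part 2 follows from (6). ∎

### B.3. The Population Operator: Proof of Theorem 2

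**Eigenvalues.** Put $\Delta=\rho+\|T_n-T\|$. By (6) and Lemma 4,

$$
\max_{i\le n}|\lambda_i-\gamma_i|\le\Delta\prec\psi_n^\xi+n^{-1/2}.
$$

**Eigenfunctions.** It suffices to bound the error by $C\Delta/\mathsf r_i$, with $C$ depending on $\delta$. Note that $\mathsf r_i\le1$.

The vector $e=J\phi_i/\sqrt{\gamma_i}$ is a unit eigenvector of $T$ with eigenvalue $\gamma_i$, and

$$
\sqrt{\gamma_i}\,\phi_i(\mathbf y)=\langle e,\Phi_{\mathsf h}(\mathbf y)\rangle .
$$

Likewise, $\sqrt{\lambda_i}\widehat\phi_i(\mathbf y)$ is the inner product of $\Phi_{h_n}(\mathbf y)$ with the unit vector $(n\lambda_i)^{-1/2}\sum_ju_{ij}\Phi_{h_n}(\mathbf y_j)$. So the error never exceeds $2$, and we may assume $\Delta\le\delta/2$. Then $\lambda_i\ge\delta/2$.

Let $w=S\mathbf u_i$, and choose the sign of $\phi_i$ so that $\langle w,e\rangle\ge0$. Since $T_nS=S\mathbf B$,

$$
(T-\gamma_i)w=(T-T_n)w+S(\mathbf B-\mathbf A)\mathbf u_i+(\lambda_i-\gamma_i)w .
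$$

The right side has norm at most $2\Delta$. Hence the component $w^\perp$ of $w$ orthogonal to $e$ satisfies $\|w^\perp\|\le2\Delta/\mathsf r_i$. Moreover, $\|w\|^2=\mathbf u_i^\top\mathbf B\mathbf u_i$ is within $\Delta$ of $\lambda_i$. It follows that

$$
\|w-\sqrt{\lambda_i}\,e\|\le2\|w^\perp\|+\big|\|w\|-\sqrt{\lambda_i}\big|\le\frac{4\Delta}{\mathsf r_i}+\frac\Delta{\sqrt{\lambda_i}} .
$$

Finally, (6) for the pairs $(0,j)$, together with $\sum_j|u_{ij}|\le\sqrt n$, gives $|\lambda_i\widehat\phi_i(\mathbf y)-\langle w,\Phi_{\mathsf h}(\mathbf y)\rangle|\le\rho$. Therefore

$$
\big|\sqrt{\lambda_i}\,\widehat\phi_i(\mathbf y)-\sqrt{\gamma_i}\,\phi_i(\mathbf y)\big|\le\frac{\rho+\|w-\sqrt{\lambda_i}\,e\|}{\sqrt{\lambda_i}}\le\frac{C\Delta}{\mathsf r_i}.\qquad∎
$$

### B.4. General Kernels: Proof of Theorem 3

Only (2) remains to be checked.

Let $\kappa=\min\{\nu_0,\tau_0\}$, so that $x^{\nu(x)}\le x^\kappa$ for all $x\ge0$. Suppose $0\le s-t\le1$, and put $x=\sqrt s$ and $y=\sqrt t$. Then $(x-y)^2\le s-t\le1$, and Assumption 2 gives

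$$
|g(s)-g(t)|\le2L(x+y)^\kappa(x-y)^{\tau_0}=2L(s-t)^\kappa(x-y)^{\tau_0-\kappa}\le2L(s-t)^\xi . \tag{7}
$$

In particular, $f$ is continuous.

Since $p\ge3$ for large $n$, Bochner's theorem shows that $f(\|\cdot\|)$ on $\mathbb R^3$ is the characteristic function of a random vector $\zeta$. Averaging over spheres, as in Schoenberg [12], gives $f(x)=\mathbb E\operatorname{sinc}(x\|\zeta\|)$, where $\operatorname{sinc}u=\sin(u)/u$. Now $|u\operatorname{sinc}'u|=|\cos u-\operatorname{sinc}u|\le2$. Hence $|f(x)-f(y)|\le2|\log(x/y)|$, that is,

$$
|g(s)-g(t)|\le|\log(s/t)|,\qquad s,t>0. \tag{8}
$$

For arbitrary $s,t\ge0$, let $q=|s-t|/(1+t)$. As $0\le g\le1$, we may assume $q\le1/4$. If $t\le1$, then $|s-t|\le2q$, and (7) gives (2). If $t>1$, then $|s/t-1|\le2q\le1/2$, and (8) gives $|g(s)-g(t)|\le4q\le4q^\xi$. ∎

## Appendix C. Further Discussions

The two examples below concern the wording of the statements in [3]. Both have $r=1$, the signal in the first coordinate, and the Gaussian kernel.

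### C.1. A Lower Bound on the Density Does Not Suffice

Take $p=n$, $\omega=1/2$ and standard Gaussian noise. Let $x_{11}/n$ be uniform on $[-1,1]$ with probability $0.1$, and symmetric triangular on $[-e^{-n},e^{-n}]$ with probability $0.9$. Its density is continuous and bounded below on its support, and $\psi_n\asymp1/n$. The following statements hold with high probability.

All pairs have $d_{ij}\ge(2-\mathrm o(1))n$. The pairs inside the narrow bump, about $81\%$ of the total, have $d_{ij}=(2+\mathrm o(1))n$. So $h_n\sim2n$, and all off-diagonal entries of $\mathbf K_n$ are at most $e^{-1}+\mathrm o(1)$.

On the other hand, the density of $x_{11}/n$ is at most $e^n$, so $\sqrt{\mathsf h}\ge cne^{-n}$. A fixed positive fraction of the signals therefore lie in the interval of length $\sqrt{\mathsf h/2}$ centered at zero. On the corresponding block, the entries of $\mathbf K_n^*$ are at least $e^{-1/2}$. Testing against the indicator of this block gives $\|n^{-1}\mathbf K_n-n^{-1}\mathbf K_n^*\|\ge c$. Thus some condition like Assumption 1(ii) is needed.

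### C.2. The Term $\sigma/\sqrt\Theta$ Is Needed When $\eta<1/2$

Choose $\alpha\in(\eta,1/2)$ and integers $m\asymp n^\alpha$ with $m\equiv1\pmod4$. Let $x_{11}$ have density $m^{-1}(1+\frac12\cos2\pi x)$ on $(0,m)$. Let the noise vectors be i.i.d. uniform on $[-\frac12,\frac12]^p$, and take $\omega=7/16$. The standardized signal density is smooth and bounded above and below. We have $\sigma/\sqrt\Theta\asymp1/m$, while the rate $b_n=n^{-1/2}+p/m^2$ of [3, Theorem 3(1)] is smaller by a power of $n$.

Put $D=(x_{11}-x_{21})/m$ and $V=(z_{11}-z_{21})/m$. The density of $mD$ at $s\in[0,m]$ is

$$
m^{-2}\Big[(m-s)\big(1+\tfrac18\cos2\pi s\big)-\tfrac9{16\pi}\sin2\pi s\Big].
$$

Integrating, we find

$$
G(t):=\mathbb P(|D|\le t)=2t-t^2+\frac{(1-t)\sin(2\pi mt)}{8\pi m}+\mathrm O(m^{-2}).
$$

At $t_1=\frac14-\frac1{100m}$ this gives $G(t_1)\ge\omega+\frac1{100m}$ for large $m$. By McDiarmid's inequality, $\mathsf h\le m^2t_1^2$ with high probability.

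The noise averages the oscillation over a full period. For $t$ near $1/4$, the symmetry of $D$ and $V$ gives

$$
\mathbb P(|D+V|\le t)=\mathbb E\,G(t+V)=2t-t^2+\mathrm O(m^{-2}).
$$

The other coordinates add at most $p$ to each $d_{ij}$. So McDiarmid's inequality gives $h_n/m^2=1/16+\mathrm O_\prec(b_n)$.

The function $Q(u)=\mathbb Ee^{-2D^2/u}$ is increasing, and its derivative near $1/16$ is bounded below uniformly in $m$. Hence, with high probability,

$$
\sum_i\gamma_i^2=Q(\mathsf h/m^2)\le Q(1/16)-c/m .
$$

In contrast, McDiarmid's inequality and a second-order expansion in the centered variable $V$ give

$$
\sum_i\lambda_i^2=\frac1{n^2}\sum_{i,j=1}^ne^{-2d_{ij}/h_n}=\mathbb Ee^{-32(D+V)^2}+\mathrm O_\prec(b_n)=Q(1/16)+\mathrm O_\prec(b_n).
$$

Both spectra sum to one, so $\sum_i\lambda_i^2-\sum_i\gamma_i^2\le2\max_{i\le n}|\lambda_i-\gamma_i|$. Thus $\max_{i\le n}|\lambda_i-\gamma_i|\ge c/m$ with high probability. The rate $b_n$ fails, and the rate of Theorem 2(1) is attained.
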